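# Upper and Lower Bounds on Sign and Order Identification for Learning Rules with Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmitt showed that Perceptron-like rules cannot find even the signs or the order of the weights of a Boolean threshold function in polynomial time. We determine how far this extends to other rules whose only memory is the weight vector. A rule is trained cyclically on at most $M$ distinct examples with $n$ inputs that determine the signs or the order. It may depend on $n$ and $M$, and only steps that change the weights count as corrections. For $M\le 2^{n/300}$ we prove that every successful rule, even a randomized one, with $q$ corrections and $R$ values per weight satisfies $qR=\Omega(\sqrt M/n^4)$. Conversely, a randomized rule succeeds with $n^{O(1)}$ corrections and weights of size $(nM)^{O(1)}$, and a deterministic rule with fixed increments succeeds with $(nM)^{O(1)}$ corrections. Thus fixed increments permit sign or order identification in polynomial time exactly when $M$ is polynomially bounded. Since they never permit PAC identification in polynomial time, this gives a separation of the kind Schmitt asked for.

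## 1 Introduction

The Perceptron rule asks very little of a neuron. It remembers nothing but the weights, acts only after an error, and then moves each weight by at most a fixed amount. The last property has a price. Some Boolean threshold functions need exponentially large integer weights, and no rule with fixed increments can reach these quickly.

[Schmitt, 1996] asked whether weaker goals remove this difficulty. He considered PAC identification, identification of the order of the weights, and identification of their signs, and showed that Perceptron-like rules achieve none of them in polynomial time. He left open whether any learning rule separates the three criteria.

His three proofs are of two kinds. The one for PAC identification uses only the size of the weights, so it applies to every rule with fixed increments. Signs and order can be written down with small weights, and for them he uses the particular form of the Perceptron update. This leaves a question of principle: must a rule pass through large weights in order to arrive at a small answer?

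We show that the answer depends on the size $M$ of the training set. Throughout, the examples are presented cyclically and determine the signs or the order that the rule is to find. The rule may depend on $M$ and on the number $n$ of inputs.

Our main lower bound holds for arbitrary rules. They may be randomized, perform any computation, and pass over the examples as often as they like. If such a rule makes $q$ corrections and each weight takes at most $R$ values, then $qR=\Omega(\sqrt M/n^4)$ for $M\le2^{n/300}$. Counting possible outputs cannot give this bound, since the hard instances differ in just one sign. Instead we hide one decisive example among many, and show that a rule with small weights is unlikely to react to it.

The bound is tight up to a polynomial. There is a randomized rule with weights polynomial in $nM$ whose number of corrections is polynomial in $n$ alone. There is also a deterministic rule with fixed increments whose number of corrections is polynomial in $nM$. Both work even when every consistent integer weight vector is exponentially large. The second rule separates sign and order identification from PAC identification. These rules use the weights as storage and are not meant to be practical. They mark the point beyond which the lower bounds cannot be extended.

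Section 2 gives the definitions and discusses related work. Section 3 develops a tool for linear inequalities, from which Section 4 builds the two rules. Section 5 contains the lower bounds and can be read independently of Sections 3 and 4. We close with some open questions.

## 2 Preliminaries

Let $n\ge2$. A *weight vector* $(w_1,\dots,w_{n+1})$ with threshold $t=-w_{n+1}$ represents the function on $\{0,1\}^n$ that equals 1 iff $w_1x_1+\dots+w_nx_n\ge t$. An *example* is an input with a label, called *positive* if the label is 1 and *negative* otherwise. A *training sequence* is a list of distinct examples of some threshold function. Its length is therefore at most $2^n$, and we always assume $M\le 2^n$. Logarithms are binary.

For a threshold function $f$, write $x_i\succsim x_j$ if changing $(x_i,x_j)$ from $(0,1)$ to $(1,0)$ never lowers $f$. This relation is the *variable order* of $f$. Its strict and symmetric parts are denoted by $\succ$ and $\approx$.

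**Lemma 1** [Muroga, 1971, Theorem 5.1.4] *The variable order is a total preorder. If $x_i\succ x_j$, then $w_i>w_j$ in every weight vector for $f$. Moreover, $x_i\approx x_j$ iff some weight vector for $f$ has $w_i=w_j$.*

**Definition 1** *A* learning rule *assigns to each weight vector and each example a probability distribution for the next weight vector. It starts from the zero vector, and the training sequence is presented cyclically forever. A* correction *is a step that changes the vector. The rule is* error-driven *if it makes corrections only on misclassified examples. It has* fixed increments *if each correction changes each of the $n+1$ components by $-1$, $0$ or $1$.*

Up to scaling, Perceptron-like rules are deterministic, error-driven rules with fixed increments.

The definitions of sign and order identification in [Schmitt, 1996] refer to all sequences of examples. Taken literally they cannot be met by any rule, because a sequence need not contain the information sought. We exclude such sequences. A training sequence *determines the signs* if each of $w_1,\dots,w_n$ has the same sign in all consistent weight vectors. It *determines the order* if all consistent threshold functions have the same variable order.

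**Definition 2** *Let $q\geq 1$. A rule* sign identifies with $q$ corrections from $M$ examples *if the following holds for every training sequence of length at most $M$ that determines the signs. With probability at least $2/3$, the rule makes at most $q$ corrections and its last vector has these signs.* Order identification *is defined likewise, using the variable order of the function represented by the last vector. The rule has* range $R$ *if each component stays in a fixed set of $R$ values during the first $q$ corrections, on all training sequences of length at most $M$.*

For odd $n$, [Schmitt, 1996, proof of Theorem 1] exhibits $n+1$ examples consistent with only one threshold function. This function depends on all its variables and needs integer weights of size $\Omega(\phi^n)$, where $\phi$ is the golden ratio. Under the uniform distribution on these examples, a threshold function with error at most $1/(n+2)$ must equal the target. His argument therefore gives the following.

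**Proposition 1** [Schmitt, 1996] *For odd $n$, a rule with fixed increments needs $\Omega(\phi^n)$ corrections to PAC identify Boolean threshold functions with error $1/(n+2)$.*

The same $n+1$ examples show that Perceptron-like rules do not meet Definition 2 with polynomial $q$, since they do not stop before they are consistent.

Several other lines of work are related. [Maass and Turán, 1994] prove exponential lower bounds on exact identification for a class of local rules. [Dagan *et al.*, 2019] prove quadratic memory bounds for finding linear separators in one pass. [Marsden *et al.*, 2022; Blanchard, 2024; Yu and Blanchard, 2026] prove tradeoffs between memory and oracle calls for convex optimization and feasibility over the reals. In our setting the data are Boolean and fixed in advance, passes are free, and the learner need not find a separating vector.

On the algorithmic side, [S. C. Liu *et al.*, 2023] approximately solve linear programs in $d$ variables with $\tilde O(d^2)$ space and few passes. [Y. Liu *et al.*, 2025] compute determinants and solve linear systems in nearly linear space. They also approximate well-conditioned linear programs in space nearly linear in the larger dimension of the matrix. We need an exact answer for ill-conditioned systems, with memory $O(d\log(dm))$ and a number of accesses that is polynomial in $d$ whatever the number $m$ of constraints.

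## 3 Linear inequalities with little memory

A *query machine* has no direct access to its input set. It may ask whether some element of the set passes a polynomial-time test whose parameters are in the machine's memory. A query counts as one step. If the answer is yes, the machine can find such an element by fixing its coordinates one at a time.

**Proposition 2** *Let $d\ge2$, and let $\mathcal A$ be a set of at most $m\le3^d$ nonzero rows in $\{-1,0,1\}^d$. A query machine with $O(d\log(dm))$ bits of memory can decide, without error, whether some $z$ satisfies $a\cdot z>0$ for all $a\in\mathcal A$. A randomized machine needs expected time $d^{O(1)}$, and a deterministic one needs time $(dm)^{O(1)}$.*

The proof combines known ideas. It alternates Perceptron steps with rescaling, as in [Dunagan and Vempala, 2008]. It derives a bound on a single slack from a short convex combination, as in [Chubanov, 2015], and measures progress by a determinant, as in [Dadush *et al.*, 2020]. Testing an inequality by truncation and modular reduction goes back to [Goldmann *et al.*, 1992].

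**Proof.** We first give the algorithm and then its implementation.

*The algorithm.* Put $\Lambda=\lceil\log(d\cdot d!)\rceil$ and $T=64d^2(d+1)^2$. If the system is feasible, then by Cramer's rule the inequalities $a\cdot z\ge1$ have a solution with $\|z\|_\infty\le d!$. Dividing by $d\cdot d!$ gives $z^*$ with
$$\|z^*\|_\infty\le1,\qquad 2^{-\Lambda}\le a\cdot z^*\le1\quad(a\in\mathcal A).$$

We maintain a nonsingular matrix $B$, initially the identity. Each of its rows is a unit vector or has the form $2^\kappa a$ with $a\in\mathcal A$ and an integer $0\le\kappa\le\Lambda$. The invariant is that $\|Bz^*\|_\infty\le1$ if the system is feasible.

For $a\in\mathcal A$, let $e(a)$ be the integer for which $\bar a=2^{e(a)}aB^{-1}$ has maximum norm in $(1/2,1]$. Let $r(a)=\lfloor T\bar a\rfloor$, rounded componentwise.

A round starts with $u_0=0$ and has $T$ steps. In step $j=0,\dots,T-1$ we look for a row $a$ with $a\cdot B^{-1}u_j\le0$. If there is none, we answer "feasible". Otherwise we put $u_{j+1}=u_j+r(a)$. Since $\bar a\cdot u_j\le0$, we have $r(a)\cdot u_j\le\|u_j\|_1\le dT^2$. Thus $\|u_j\|_2^2$ grows by at most $3dT^2$ per step, and
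$$\|u_T\|_1\le\sqrt3\,dT^{3/2}.$$

By Carathéodory's theorem, $(u_T,T)=\sum_{a\in J}y_a\,(r(a),1)$ with $y_a\ge0$ and $|J|\le d+1$. Choose $a\in J$ with the largest coefficient, so that $y_a\ge T/(d+1)$. Put $\kappa=\max(e(a)+2,0)$.

Suppose the system is feasible, and let $u^*=Bz^*$. All products $\bar{a}'\cdot u^*$ with $a'\in\mathcal A$ are positive, so
$$Ty_a\,\bar a\cdot u^*\le\sum_{a'\in J}y_{a'}T\bar a'\cdot u^*\le\|u_T\|_1+dT\le2dT^{3/2}.$$
Hence $\bar a\cdot u^*\le 2d(d+1)/\sqrt T=1/4$. It follows that $0<2^\kappa a\cdot z^*\le1$, and in particular $\kappa\le\Lambda$.

We may therefore answer "infeasible" if $\kappa>\Lambda$. Otherwise we choose $i$ with $|\bar a_i|>1/2$, replace row $i$ of $B$ by $2^\kappa a$, and start a new round. This preserves the invariant and multiplies $|\det B|$ by $2^{\kappa-e(a)}|\bar a_i|>2$. As $|\det B|\le2^{d\Lambda}d!$ always holds, there are $O(d\Lambda)$ rounds.

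*Moduli.* Let $H=O(d\log d)$ bound the bit length of the integers tested for divisibility below. Choose a power of two $P=(dm)^{O(1)}$ with at least $6dmH$ primes below it. Given at most $3dm$ nonzero integers of at most $H$ bits, call $p\in\{1,\dots,P\}$ *good* if it divides none of them. At least half of the primes below $P$ are good. So a uniformly random $p$ is good with probability $\Omega(1/\log P)=\Omega(1/d)$.

We use moduli in two loops. Each loop ends at the latest when $p$ is good, and its result is correct whatever $p$ is. The randomized machine draws $p$ at random, and the deterministic machine tries $p=1,2,\dots$.

*Names.* Encode each row $a$ as an integer $\langle a\rangle$ of $O(d)$ bits. Try moduli until a query confirms that no other row has the same residue. Then $(p,\langle a\rangle\bmod p)$ is a *name* of $O(\log(dm))$ bits, from which $a$ can be recovered by queries. We store $B$ by names and exponents, and $J$ by names. The vector $u_j$ is stored explicitly.

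*Determinants.* Consider an integer matrix of order $O(d)$ whose entries have size $d^{O(1)}$ and can be recomputed on demand. Its determinant can be found in polynomial time with $O(d\log d)$ bits. Modulo a prime exceeding the order, compute the traces of its powers by applying it repeatedly to unit vectors, and use Newton's identities. Combine successive primes by Chinese remaindering until their product exceeds twice Hadamard's bound.

Write $B=\mathrm{diag}(2^{\kappa_i})\,C$, where $C$ has entries in $\{-1,0,1\}$. Cramer's rule now gives $e(a)$ and any entry of $\bar a$ or $r(a)$. It also gives any entry of the integer vector
$$V=2^\Lambda|\det C|\,B^{-1}u_j .$$
Each entry has $O(d\log d)$ bits. We never store all of $V$.

*Maintaining $J$.* We keep the vectors $(r(a),1)$, $a\in J$, linearly independent, with $(u_j,j)$ in their cone. Each step adds its row to $J$. If this creates a dependence, then deleting a suitable element restores both properties, by the usual proof of Carathéodory's theorem. We try each deletion. Independence is tested by a Gram determinant, and the coefficients $y_a$ are obtained from the normal equations by Cramer's rule.

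*Finding a row with $a\cdot V\le0$.* Let $V^{(l)}$ be $V/2^l$ rounded towards zero, and put $s_l=a\cdot V^{(l)}$. Then
$$|s_l-a\cdot V/2^l|\le d,\qquad |s_l-2s_{l+1}|\le d,\qquad s_H=0.$$
Let $I_0=(-3d,0]$, and let $I_l=(-3d,-d]$ for $l\ge1$. We claim that $a\cdot V\le0$ iff $s_l\in I_l$ for some $l<H$. Sufficiency follows from $s_0=a\cdot V$ and the first inequality. For necessity we may assume $s_0\le-3d$. The largest $l$ with $s_l\le-d$ then has $s_l\ge2s_{l+1}-d>-3d$.

For each $l$, choose $p$ and store $V^{(l)}\bmod p$. Ask for a row whose $s_l$ is congruent modulo $p$ to an integer in $I_l$. If there is none, go to the next $l$. If there is one, compute $a\cdot V$ exactly. Return the row if $a\cdot V\le0$, and otherwise try another modulus. A false match requires $p$ to divide one of at most $3dm$ nonzero differences, so a good modulus ends the loop.

These subroutines are nested to constant depth, which gives the stated bounds on time and memory. $\square$

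## 4 Identification with small weights

We first compute the answer with a query machine. Then we let a learning rule simulate the machine.

**Lemma 2** *For either criterion there is a query machine with $O(n\log(nM))$ bits of memory that, given a training sequence of length at most $M$, computes $u\in\{-n,\dots,n\}^n$. If the sequence determines the signs, respectively the order, then $(u,0)$ has these signs, respectively this order. For signs, $u\in\{-1,1\}^n$. The machine runs in expected time $n^{O(1)}$, or deterministically in time $(nM)^{O(1)}$.*

**Proof.** Use the row $(x,1)$ for a positive example and $-(x,1)$ for a negative one. A consistent vector satisfies all these inequalities strictly after a small increase of $w_{n+1}$. Hence the consistent values of $(w_1,\dots,w_n)$ form an open set.

It follows that $w_i>0$ for all consistent vectors iff adding the inequality $-w_i>0$ makes the strict system infeasible. Similarly, $w_i>w_j$ for all consistent vectors iff adding $w_j-w_i>0$ makes it infeasible. Proposition 2 decides these questions, which settles the case of signs.

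If the order is determined, Lemma 1 shows that $x_i\succ x_j$ iff $w_i>w_j$ for all consistent vectors. For each $i$, count the $j$ with the latter property. If the counts take $k$ different values, replace these values, in increasing order, by $-\lfloor k/2\rfloor,\dots,\lceil k/2\rceil-1$. This defines $u$.

In the function represented by $(u,0)$, variables of equal weight are equivalent. Suppose $u_i=v+1$ and $u_j=v$. If $v=-1$, set all other variables to 0. Otherwise some third variable has weight $-v-1$; set it to 1 and the rest to 0. In both cases $(x_i,x_j)=(1,0)$ gives the sum $0$, and $(0,1)$ gives $-1$. So $x_i\succ x_j$, and transitivity gives the remaining relations. $\square$

**Theorem 1** *For each of sign and order identification, and for all $n$ and $M$, there is a randomized error-driven rule that identifies with $n^{O(1)}$ corrections from $M$ examples and uses integer weights of absolute value $(nM)^{O(1)}$.*

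**Proof.** Choose $b=(nM)^{O(1)}$ so that $n$ digits in base $b$ can hold a configuration of the randomized machine of Lemma 2, one example, and a few control bits. Store these digits as $w_1,\dots,w_n$, with zero encoding the start.

If $w_{n+1}=0$, the neuron computes the constant 1, and the errors are exactly the negative examples. If $w_{n+1}=-nb$, the errors are exactly the positive examples.

A query is answered for one label at a time. The rule sets $w_{n+1}$ accordingly, then tests the first misclassified example and stores it. It makes no further change until an example passes the test or the stored example returns. Thus a query costs $O(1)$ corrections. The computation between two queries is done within one correction.

When the machine halts with output $u$, the rule adds $nb\,u_i$ to each $w_i$ and puts $w_{n+1}=0$. The digits can still be read modulo $b$, so the rule recognizes that it has finished. Their sum is less than $nb$, so the final vector represents the same function as $(u,0)$. Its $i$-th weight has the sign of $u_i$ whenever $u_i\ne0$.

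If errors cease earlier, the current vector is consistent with the sequence and is therefore also a correct answer. Markov's inequality bounds the number of corrections. $\square$

With fixed increments a rule cannot overwrite its memory in one step. We must make sure that every intermediate vector tells the rule how to continue.

**Theorem 2** *For each of sign and order identification, and for all $n$ and $M$, there is a deterministic error-driven rule with fixed increments that identifies with $(nM)^{O(1)}$ corrections from $M$ examples.*

**Proof.** For $n<18$ use the Perceptron rule, which becomes consistent after $O(1)$ corrections. Otherwise take $\lfloor n/3\rfloor$ registers with values in $\{0,\dots,b-1\}$. Each register is stored in three weights, which are changed together. It is read as the majority of their residues modulo $b$. Leftover weights are 0.

The registers form two blocks $X,Y$ of equal length $\Omega(n)$, a timer, a flag, and two bits that indicate one of four phases. Choose $b=(nM)^{O(1)}$, $b>M$, so that a block holds a configuration of the deterministic machine. The zero block encodes the start, which we regard as asking a vacuous query.

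The prescribed value of $w_{n+1}$ is $-nb$ in phase 1 and $0$ in the other phases. If $w_{n+1}$ differs from this value, an error only moves it one unit closer. Otherwise an error triggers one step of the current phase.

- **Phase 0.** Raise the timer by 1, and set the flag if the example passes the test asked for in $X$. Once the timer equals $M$, enter phase 1.
- **Phase 1.** Do the same, but lower the timer. Once it equals 0, enter phase 2.
- **Phase 2.** Move each register of $Y$ one unit towards the configuration in which the machine next queries or halts, given $X$ and the answer in the flag. On arrival, enter phase 3.
- **Phase 3.** Move each register of $X$ one unit towards $Y$. On arrival, clear the flag and enter phase 0.

The $M$ consecutive errors of phase 0 include all negative examples, and those of phase 1 include all positive ones. So the flag is the correct answer to the query. Each query costs $O(nb)$ corrections.

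If $X$ is a halting configuration in phase 0, the rule instead heads for the vector obtained by adding $nb\,u_i$ to the $i$-th stored digit, for each $i\le n$. Each correction moves the first weight that differs from its target by one unit. At any time at most one weight has a wrong residue modulo $b$. Hence the registers, and with them the target, remain readable. At the target the rule stops.

As in Theorem 1, this vector is correct, and so is any vector at which errors cease earlier. $\square$

Together with Proposition 1, this gives the separation.

**Corollary 1** *For every polynomial $p$ there is a deterministic error-driven rule with fixed increments that sign identifies with polynomially many corrections from $p(n)$ examples, but cannot PAC identify with fewer than exponentially many. The same holds for order identification.*

## 5 Lower bounds for arbitrary rules

The weights in both constructions grow with $M$. We now show that this is unavoidable. In this section $n$ is sufficiently large, and rules need not be error-driven.

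**Theorem 3** *Let $M\le2^{n/300}$. If a randomized rule of range $R$ sign identifies or order identifies with $q$ corrections from $M$ examples, then*
$$qR=\Omega\big(\sqrt M/n^4\big).$$

We may assume $M\ge n^8$ and $R\le M$, since otherwise the claim is trivial.

The target functions will compare a linear form $a\cdot x$ with a number $y$ given in binary. Examples with $y$ far from $a\cdot x$ leave the sign of one special weight open, and one example with $y$ close to $a\cdot x$ decides it. Lemma 3 constructs these examples. Lemma 4 chooses $a$ so that no weight vector of the rule can single out the decisive ones.

Put
$$k=\lfloor3n/4\rfloor,\qquad\lambda=R\lceil\sqrt M\rceil,\qquad A=M\lambda,\qquad Y=\{-n^2A,\dots,n^2A\}.$$
Call an integer vector $a=(a_1,\dots,a_k)$ *admissible* if $iA<a_i\le(i+1)A$ for all $i$. Then $a\cdot x\pm2\in Y$ for all $x\in\{0,1\}^k$.

**Lemma 3** *There are distinct inputs $E(x,y)\in\{0,1\}^n$, for $x\in\{0,1\}^k$ and $y\in Y$, with the following property. For every admissible $a$ there are threshold functions $f_\sigma$, $\sigma=\pm1$, and a set $S_0$ of $O(n)$ examples common to both, such that:*

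*(i) $f_\sigma(E(x,y))=1$ iff $a\cdot x-y+\frac52\sigma>0$.*

*(ii) For every $x$, the set $S_0$ together with the example of $f_\sigma$ at $E(x,a\cdot x+2\sigma)$ determines both the signs and the order.*

*(iii) The two functions have different signs and different orders.*

**Proof.** We identify an input with the set $F$ of its variables equal to 1, and write $w(F)$ for its total weight. Let $G$ be a power of two with $n^3\le G<2n^3$. Let $L=\lceil\log(Gn^2A)\rceil$. Then $L\le\frac52\log M+O(\log n)\le n/100$.

*The functions.* The threshold is $1/8$. There are $k+2$ *central* variables $z_*,z_0,\dots,z_k$. Put $a_0=1$. We give $z_i$ the weight $Ga_i$, and $z_*$ the weight $\frac52\sigma G$.

The other variables are $P_1,N_1,\dots,P_s,N_s$ and possibly $P_{s+1}$, where $s\ge9L+27$. Start by giving $P_i$ the weight $2i\Gamma$ and $N_i$ the weight $-(2i+1)\Gamma$, for a very large $\Gamma$. For $i=1,4,7,\dots$ the *groups* $\{P_i,N_i,P_{i+2},N_{i+1}\}$ are disjoint and have total weight 0. We can give a group any desired total by adding that amount to the weight of its member $P_i$.

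In this way we create groups $p_j,\bar p_j,\bar p_j'$ with totals $2^j,-2^j,-2^j$ for $0\le j\le L$. We also create groups $h_1,\dots,h_6$, each with total $1/8$.

For $y\in Y$, let $D(y)$ be the set of total weight $-Gy$ given by the binary expansion of $G|y|$. It consists of groups $\bar p_j$ if $y\ge0$ and of groups $p_j$ otherwise. Define
$$E(x,y)=\{z_*\}\cup\{z_i:1\le i\le k,\ x_i=1\}\cup D(y).$$
These inputs do not depend on $a$, and (i) holds.

*The set $S_0$.* Call the following sets *balanced*:
$$\emptyset,\qquad p_j\cup\bar p_j,\qquad p_j\cup\bar p_j',\qquad p_{j+1}\cup\bar p_j\cup\bar p_j',\qquad\{z_i\}\cup D(a_i).$$
Here and in the table, indices take all values for which the sets exist, $z$ is any central variable, and $F$ is any balanced set. The set $S_0$ consists of these examples:

| Negative | Positive |
|---|---|
| $\{P_i,N_i\}$, $\{P_2,N_2,z\}$ | $\{P_{i+1},N_i\}$, $\{P_1\}$, $\{P_1,z\}$, $\{P_1,P_2,N_2\}$ |
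| $F$ | $F\cup h_1,\ \dots,\ F\cup h_6$ |
| $\bar p_0\cup h_1\cup\dots\cup h_6$, $E(0,3)$ | |

For large $\Gamma$ both functions agree with all these labels.

*What $S_0$ forces.* Let $w$, with threshold $t$, be any vector consistent with $S_0$. Comparing examples in the first row of the table gives
$$w(N_s)<\dots<w(N_1)<w(z)<w(P_1)<w(P_2)<\cdots$$
for each central $z$, and also $w(N_1)<0$.

Let $\eta=\min_l w(h_l)$. The second row with $F=\emptyset$ gives $0<t\le\eta$. For every balanced $F$ it gives $t-\eta\le w(F)<t$, so $|w(F)|<\eta$. Consequently $|w(p_{j+1})-2w(p_j)|<3\eta$. With $\gamma=w(p_L)/2^L$, downward induction on $j$ yields
$$|w(p_j)-2^j\gamma|\le3\eta,\qquad|w(\bar p_j)+2^j\gamma|\le4\eta.$$
The third row gives $w(\bar p_0)<-5\eta$, and hence $\gamma>\eta$.

Scale $w$ and $t$ so that $G\gamma=1$. Then $t\le\eta<n^{-3}$. Since $4L+5\le n$, we obtain
$$|w(D(y))+y|\le n^{-2},\qquad|w(z_i)-a_i|\le n^{-2}.$$
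Thus $0<w(z_0)<\dots<w(z_k)$. Moreover, $w(E(x,y))-t$ differs from $w(z_*)+a\cdot x-y$ by at most $1/n$.

The negative example $E(0,3)$ now gives $w(z_*)<3+1/n<w(z_1)$. A positive example at $E(x,a\cdot x+2)$ forces $w(z_*)\ge2-1/n>w(z_0)$. A negative example at $E(x,a\cdot x-2)$ forces $w(z_*)<0$.

In either case all signs and a strict ordering of all $n$ weights are fixed. By Lemma 1 this ordering is the variable order of every consistent function. The two cases differ in the sign of $z_*$ and in its position relative to $z_0$. $\square$

Let $\mu$ be the distribution of the example at $E(x,y)$ for uniform $(x,y)$, labelled 1 iff $a\cdot x>y$. Call such an example a *decoy* if $|a\cdot x-y|\ge3$. Decoys are examples of both functions. Call the example in Lemma 3(ii) a *needle* for $\sigma$, and let $\nu_\sigma$ be its distribution for uniform $x$. A needle contradicts $f_{-\sigma}$, so it is neither a decoy nor a member of $S_0$.

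For each of the at most $R^{n+1}$ vectors $w$ in the range of the rule, let $\varphi_w(e)$ be the probability that example $e$ causes a correction at $w$. Let $\mathcal Q$ be the family of all sets
$$Q_{w,\theta}=\{e:\varphi_w(e)>\theta\},\qquad\theta\ge0.$$
For fixed $w$ these sets form a chain. Hence $|\mathcal Q|\le R^{n+1}(2^{n+1}+1)\le(4R)^{n+1}$.

**Lemma 4** *There is an admissible $a$ such that, for all $Q\in\mathcal Q$ and both $\sigma$,*
$$\nu_\sigma(Q)\le\frac{128R}{\sqrt M}+12n^2R\sqrt M\,\mu(Q).$$

**Proof.** Fix $Q$ and take $\sigma=1$. For each $x$, consider the values $y$ for which $Q$ contains the positive example at $E(x,y)$. Let $H_x$ consist of the $M$ smallest of them, or of all of them if there are fewer. The sets $H_x$ do not depend on $a$.

Suppose the needle at $x$ lies in $Q$, but $a\cdot x+2\notin H_x$. Then $H_x$ has $M$ elements below $a\cdot x+2$, and at least $M-2$ of these are below $a\cdot x$. Each of the latter contributes $2^{-k}/|Y|$ to $\mu(Q)$. With $X(a)=\{x:a\cdot x+2\sigma\in H_x\}$ we get
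$$\nu_\sigma(Q)\le2^{-k}|X(a)|+\frac{|Y|}{M-2}\,\mu(Q).\tag{1}$$
For $\sigma=-1$ the same holds, using negative examples and the $M$ largest values.

Choose $a$ uniformly among the admissible vectors. Put $r=\lceil(n+1)/2\rceil$ and $\beta=128R^2/\lambda$. We count the linearly independent ordered $r$-tuples in $X(a)$.

For a fixed independent tuple, choose $r$ coordinates on which it is nonsingular, and condition on the other coordinates of $a$. The $r$ inner products with $a$ then determine $a$. So the tuple lies in $X(a)$ with probability at most $(M/A)^r=\lambda^{-r}$. The expected number of tuples is therefore at most $(2^k/\lambda)^r$.

On the other hand, a subspace of dimension $j$ contains at most $2^j$ Boolean vectors, since it projects injectively onto some $j$ coordinates. Also $2^r\le\beta2^{k-1}$, because $k-r\ge n/4-2$ and $M\le 2^{n/300}$. So if $|X(a)|\ge\beta2^k$, there are at least $(\beta2^{k-1})^r$ independent tuples. By Markov's inequality this event has probability at most
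$$\big(2/(\beta\lambda)\big)^r=(8R)^{-2r}\le(8R)^{-(n+1)}.$$

There are at most $2(4R)^{n+1}$ pairs $(Q,\sigma)$, so some $a$ avoids all these events. For this $a$ the claim follows from (1), since $\beta\le128R/\sqrt M$ and $|Y|/(M-2)\le6n^2\lambda\le12n^2R\sqrt M$. $\square$

**Proof of Theorem 3.** Fix $a$ as in Lemma 4. Put $m=M-1$ and $\nu=(\nu_1+\nu_{-1})/2$.

*A sequence without a needle.* Form $e_1,\dots,e_m$ from $S_0$ followed by independent samples from $\mu$. The probability that a sample is not a decoy, or that an input is repeated, is at most $5M/|Y|+M^2/(2^k|Y|)=o(1)$.

For a cyclic interval $I$ of at most $m$ positions, let $N_I(Q)$ be the number of its examples that lie in $Q$. The interval contains at least $|I|-|S_0|$ samples, so
$$\mathbf E\,2^{-N_I(Q)}\le2^{-(|I|-|S_0|)\mu(Q)/2}.$$
By Markov's inequality and a union bound, with probability at least $3/4$ we have
$$N_I(Q)\ge(|I|-|S_0|)\mu(Q)/2-\log(4m^2|\mathcal Q|)$$
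for all $I$ and all $Q\in\mathcal Q$.

Fix a sequence that has this property, repeats no input, and whose samples are all decoys. Then $|I|\mu(Q)\le2N_I(Q)+O(n^2)$. Lemma 4 gives
$$|I|\,\nu(Q)\le K\big(1+N_I(Q)\big),\qquad K=O(n^4R\sqrt M).\tag{2}$$

*Inserting the needle.* Choose $\sigma$ uniformly, draw a needle from $\nu_\sigma$, and insert it before $e_j$ for a uniform $j$. The resulting training sequence has length $M$ and determines the signs and the order. We couple the runs with and without the needle by using the same random choices on the old examples. The runs agree until the needle causes a correction.

Divide the run without the needle into *stages*. Each stage ends with a correction, except for a possible infinite last stage. Consider a stage with vector $w$ and length $\ell$, and put $\theta_0=\max_i\varphi_w(e_i)$. Position $j$ occurs in this stage with probability $\min(\ell,m)/m$, and on average it occurs $\ell/m$ times.

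We distinguish whether or not the needle $e$ has $\varphi_w(e)>\theta_0$. Conditional on the run without the needle, the probability that the runs first differ in this stage is then at most
$$\frac{\min(\ell,m)}m\,\nu(Q_{w,\theta_0})+\frac\ell m\int_0^{\theta_0}\nu(Q_{w,\theta})\,d\theta.\tag{3}$$
Here the integral is the mean of $\min(\varphi_w(e),\theta_0)$. If $\theta_0=0$ the second term is absent, and otherwise $\ell$ is finite almost surely.

The set $Q_{w,\theta_0}$ contains no $e_i$. By (2), the first term of (3) is at most $K/m$.

For $\theta<\theta_0$, let $N_\theta$ count the steps of the stage whose example lies in $Q_{w,\theta}$. Every full cycle contains such a step. Cutting the stage into full cycles and a remainder, and applying (2) to each piece, gives
$$\ell\,\nu(Q_{w,\theta})\le K(1+2N_\theta).$$
Now $\int_0^{\theta_0}N_\theta\,d\theta$ is the sum of $\varphi_w$ over the steps of the stage. Its expectation is the expected number of corrections in the stage, which is at most 1. So the second term of (3) has expectation at most $3K/m$.

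Hence the runs differ during the first $q$ stages with probability at most $4Kq/m$. Consider the vector that the run without the needle holds after its $q$-th correction, or its last vector if it makes fewer. This vector is independent of $\sigma$, and by Lemma 3(iii) it is correct for at most one value of $\sigma$. The rule therefore succeeds with probability at most $1/2+4Kq/m$. It follows that $q\ge m/(24K)$, which is the claim. $\square$

A rule with fixed increments has range at most $2q+1$. For $M\le2^{n/300}$ it therefore needs $\Omega(M^{1/4}/n^2)$ corrections. For arbitrary $M\le2^n$ we can apply Theorem 3 with $\lfloor M^{1/300}\rfloor$ in place of $M$. Combining this with Theorems 1 and 2 gives the following.

**Corollary 2** *Let $M=M(n)\le2^n$, and consider sign or order identification from $M$ examples.*

*(i) Some rule with fixed increments needs only polynomially many corrections in $n$ if and only if $M$ is polynomially bounded.*

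*(ii) If $\log M/\log n\to\infty$, the least number of corrections of a rule with fixed increments is $M^{\Theta(1)}$. So is the least range of a randomized rule with $n^C$ corrections, for every sufficiently large constant $C$.*

The same examples show that Theorem 1 cannot do without randomization.

**Theorem 4** *If a deterministic rule of range $R$ sign identifies or order identifies with $q$ corrections from $M$ examples, then $q\ge M-O(n)$ or $qR\ge2^{n/1200}$.*

**Proof.** Suppose $qR<2^{n/1200}$. Apply Lemmas 3 and 4 with $M_0=\lfloor2^{n/300}\rfloor$ in place of $M$. We derive a contradiction from $|S_0|+q+1\le M$.

Run the rule up to its $q$-th correction on a list that is initially $S_0$. Whenever the run reaches the end of the list with some vector $w$, check whether an unlisted decoy would cause a correction. If so, append this decoy and present it. If not, call $w$ *deaf* and return to the start of the list.

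Appending a decoy does not alter the earlier part of the run, because every earlier return took place at a deaf vector. At most $q$ decoys are appended, and at most $q$ vectors are called deaf.

Among the examples in the support of $\mu$, a deaf vector $w$ reacts only to listed examples and to non-decoys. Hence
$$\mu(Q_{w,0})\le\big(5+2^{-k}(|S_0|+q)\big)/|Y|\le6/|Y|.$$
Lemma 4 gives $\nu_\sigma(Q_{w,0})=O(R/\sqrt{M_0})$. Since $qR=o(\sqrt{M_0})$, for each $\sigma$ there is a needle that all deaf vectors ignore.

Append either needle to the final list. We obtain two training sequences of length at most $M$ that determine different signs and different orders. The two runs are identical up to the $q$-th correction, or forever if fewer corrections occur. So the rule fails on one of them. $\square$

## 6 Conclusions and open questions

The three criteria of [Schmitt, 1996] are hard for different reasons. PAC identification needs large weights to express its result, and $n+1$ examples already force them. Sign and order identification need large weights to find the relevant examples. For polynomially many examples, polynomial weights and fixed increments suffice. For superpolynomially many, no rule keeps both its range and its number of corrections polynomial.

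Our bounds match only up to the exponent. For randomized rules with fixed increments and $M\le 2^{n/300}$, the optimal number of corrections lies between $\Omega(M^{1/4}/n^2)$ and $(nM)^{O(1)}$. It would be interesting to know the right power of $M$, and the exact tradeoff between $q$ and $R$.

The rules of Section 4 also give up one attractive feature of the Perceptron, since the change of one weight depends on all the others. We do not know whether Corollary 1 holds for a rule in which each weight sees only its own value, its own input, and the sign of the error.

## References

[Blanchard, 2024] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In *Proceedings of FOCS*, 2024.

[Chubanov, 2015] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153:687–713, 2015.

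[Dadush *et al.*, 2020] D. Dadush, L. A. Végh, and G. Zambelli. Rescaling algorithms for conic feasibility. *Mathematics of Operations Research*, 45:732–754, 2020.

[Dagan *et al.*, 2019] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *Proceedings of COLT*, 2019.

[Dunagan and Vempala, 2008] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114:101–114, 2008.

[Goldmann *et al.*, 1992] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2:277–300, 1992.

[S. C. Liu *et al.*, 2023] S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. In *Proceedings of ICALP*, 2023. arXiv:2009.06106.

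[Y. Liu *et al.*, 2025] Y. Liu, H.-A. Nguyen, and J. Yang. Numerical linear algebra in linear space. arXiv:2507.02433, 2025.

[Maass and Turán, 1994] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems: Constraints and Prospects*, pages 381–414. MIT Press, 1994.

[Marsden *et al.*, 2022] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *Proceedings of COLT*, 2022.

[Muroga, 1971] S. Muroga. *Threshold Logic and Its Applications.* Wiley, New York, 1971.

[Schmitt, 1996] M. Schmitt. Lower bounds on identification criteria for Perceptron-like learning rules. In R. Trappl, editor, *Proceedings of EMCSR'96*, volume 2, pages 1049–1054, Vienna, 1996.

[Yu and Blanchard, 2026] J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
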